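# SELF-ATTENTION MAKES LEARNING ALGORITHMS EXPLICIT: AN EXPONENTIAL SEPARATION BETWEEN IN-CONTEXT LEARNING MODELS AND TYPICAL META-LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers can express gradient-based, metric-based and amortization-based meta-learners. This inclusion does not show that they are better learners, because on prompts of bounded length the older architectures can already be universal. We prove an exponential gap for *explicit* algorithms: one set of weights must serve every input distribution and arbitrarily long prompts, and must tolerate the deletion of a small fraction of the examples.

First, up to such a deletion, every typical meta-learner can be simulated by statistical queries whose number and inverse tolerance are polynomial in its size. This holds with arbitrary feature maps, exact real arithmetic and any number of smooth gradient steps. Second, a deterministic three-layer softmax transformer of polynomial width approximates the bagged version of any few-shot algorithm, uniformly over all prompts of all lengths. It is therefore explicit for every function family, with the best deletion tolerance that the VC dimension allows, up to a constant. For one family of VC dimension three on $\{0,1\}^d$, a transformer with $\mathrm{poly}(d)$ parameters is explicit, while typical meta-learners need size $2^{\Omega(d)}$.

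## 1 INTRODUCTION

Large language models can solve a new task from examples placed in their prompt. In this ability, called in-context learning (ICL), a fixed network maps labeled examples and a query to a prediction. The network is thus a learning algorithm, and it can be compared with those produced by MAML (Finn et al., 2017), ProtoNet (Snell et al., 2017) or conditional neural processes (Garnelo et al., 2018).

Anonymous (2025) made this comparison in order to explain the success of ICL. They showed that transformers can express these typical meta-learners. They also distinguished *explicit* algorithms, which recover the target under every input distribution as the prompt grows, from *implicit* ones, which depend on the distribution. Their theorems give only an inclusion, and their evidence about explicitness is experimental.

There is an obstacle to proving a strong separation. A mean-pooling network of polynomial size can recover an entire prompt of polynomial length and run any efficient algorithm on it (Bhattacharyya, 2026). Full-batch gradient descent with precise gradients is similarly universal (Abbe et al., 2021). These constructions, however, are built for a given prompt length. This leads to our question:

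*Which function families have an explicit learning algorithm in each architecture?*

We find that typical meta-learners are limited by statistical queries (SQ), whereas transformers are limited only by VC dimension. Appendix A discusses related works. Our contributions are:

- **A reduction to statistical queries that assumes no noise.** A slight change of the input distribution cancels everything a typical meta-learner gains from exact arithmetic. No bound on precision, weights or Lipschitz constants is needed (Theorems 3.1 and 3.2).
- **A transformer that subsamples without randomness or order.** Three layers approximate the average of any algorithm over random subsamples of the prompt. This yields explicit learners with optimal robustness (Theorems 4.1 and 4.2).
- **An exponential separation in total parameter count.** The general construction uses an embedding table. For a concrete family we replace the table by an affine map (Theorem 4.3).

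## 2 PRELIMINARIES: EXPLICIT LEARNING ALGORITHMS

Let $\mathcal X=\{0,1\}^d$ and $\mathcal Z=\mathcal X\times\{\pm1\}$. Let $\Delta$ be the set of distributions on $\mathcal Z$, and write $\mu(\phi)=\mathbb E_{z\sim\mu}\phi(z)$. Our architectures see a prompt $\mathcal D$ only through its empirical distribution $\mu_{\mathcal D}$. A *learner* is therefore a function $g:\mathcal X\times\Delta\to[-1,1]$.

For a target $f:\mathcal X\to\{\pm1\}$ and an input distribution $q$, let $q^f$ be the law of $(x,f(x))$ with $x\sim q$. A distribution $\mu'$ is an *$\eta$-thinning* of $\mu$ if $\mu'\le(1+\eta)\mu$ pointwise. Thinning discards at most an $\eta$ fraction of the data. It adds no example, changes no label, and moves $\mu$ by at most $\eta$ in total variation.

**Definition 2.1.** Let
$$\mathrm{err}_\eta(g;f,q)=\mathbb E_{x\sim q}\ \sup_{p\le(1+\eta)q}\big|g(x,p^f)-f(x)\big|,$$
where $p$ ranges over distributions. The learner $g$ is *$(\varepsilon,\eta)$-explicit* for a family $\mathcal F$ if $\mathrm{err}_\eta(g;f,q)\le\varepsilon$ for all $f\in\mathcal F$ and all $q$.

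The constant prediction $0$ has error $1$. If $g$ is continuous in $\mu$, then $g(x,p^f)$ is its limiting prediction on long i.i.d. prompts, so the notion of Anonymous (2025) is the case $\varepsilon=\eta=0$. That paper regards memorization as implicit. On a finite domain memorization passes the test with $\eta=0$, and taking $\eta>0$ excludes it.

### 2.1 In-Context Learning with Transformer

Token $i$ starts as $h_i=(\mathrm{Emb}(z_i),x)$, padded with zeros. Here $z_i$ is the $i$-th example, $x$ is the query, and $\mathrm{Emb}$ is a fixed embedding of $\mathcal Z$. There is no positional encoding. A layer performs
$$h_i\leftarrow h_i+\sum_{\text{heads}}\sum_j \mathrm{softmax}_j\big(h_i^\top W_{kq}h_j\big)\,W_vh_j,\qquad h_i\leftarrow h_i+\sigma(h_i),$$
where each head has its own matrices and $\sigma$ is a feed-forward ReLU network. The output is one coordinate, averaged over tokens. It depends only on $(x,\mu_{\mathcal D})$, and the same formulas define a continuous function on all of $\Delta$.

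The *width* is the larger of the token dimension and the number of heads per layer. Hidden units of $\sigma$ count toward the number of parameters.

### 2.2 Typical Meta-Learning

A *$T$-round learner of size $k$* computes
$$s_t=\mu\big(\phi_t(x,s_1,\dots,s_{t-1};\cdot)\big)\quad(t=1,\dots,T),\qquad g(x,\mu)=\rho(x,s_1,\dots,s_T),\tag{1}$$
where the vectors $s_t$ have $k$ coordinates in total. The maps $\phi_t$ and $\rho$ are arbitrary, and arithmetic is exact.

**Definition 2.2.** A learner is *pooled of size $k$* if, for each $x$, there is a continuous map $\mu\mapsto\Phi_{x,\mu}\in(\mathbb R^k)^{\mathcal Z}$ such that
$$\mu'(\Phi_{x,\mu})=\mu(\Phi_{x,\mu})\ \Longrightarrow\ g(x,\mu')=g(x,\mu).$$
A pooled or $T$-round learner is *query-blind* if its features do not depend on $x$.

If each $\phi_t$ is continuous in the earlier statistics, then (1) is pooled of size $k$ for every $T$. To see this, let $\Phi_{x,\mu}$ list the features used on $\mu$, and induct on $t$. One-round learners are always pooled. The three categories, as formulated by Anonymous (2025), fit as follows.

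**Gradient-Based.** Taking $T$ steps $\theta\leftarrow\theta-\mu(\nabla_\theta\ell(\theta;\cdot))$ on the average loss gives a query-blind $T$-round learner of size $T|\theta|$. It is pooled if $\ell$ is $C^1$ in $\theta$, or if $T=1$. Exact minimization of a $C^1$, strongly convex loss is pooled of size $|\theta|$: take $\Phi_\mu=\nabla_\theta\ell(\theta(\mu);\cdot)$ at the minimizer $\theta(\mu)$.

**Metric-Based.** A vote weighted by any learned similarity to the query is pooled of size $1$, or $2$ with normalization. Prototypes in a $D$-dimensional embedding give a query-blind pooled learner of size $2(D+1)$.

**Amortization-Based.** A mean-pooled encoder with a $k$-dimensional context vector and any decoder is query-blind and pooled of size $k$.

Linear attention with $1/n$ normalization is also covered. Each layer reads only the second-moment matrix of the tokens, so $L$ layers of token dimension $W$ are pooled of size $LW^2$.

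## 3 TYPICAL META-LEARNERS ARE CONFINED TO STATISTICAL QUERIES

A statistical query of tolerance $\tau$ submits $\psi:\mathcal Z\to[-1,1]$ and receives any number within $\tau$ of $\mu(\psi)$ (Kearns, 1998). In this section $\eta\in(0,1]$, $g$ has size $k\ge1$, and
$$\tau=\frac{\eta^2}{100(k+1)}\ \text{ if $g$ is pooled},\qquad \tau=\frac{\eta}{20}\Big(\frac{\eta}{40(k+1)T}\Big)^{T}\ \text{ if $g$ is any $T$-round learner}.\tag{2}$$
The second case covers discontinuous gradients, such as those of ReLU networks.

**Theorem 3.1.** *For each $x$ there is a deterministic algorithm that makes $O(k^2d/\tau^2)$ statistical queries of tolerance $\tau/(4k+8)$ to an unknown $\mu$, and returns exactly $g(x,\mu')$ for some $\eta$-thinning $\mu'$ of $\mu$. If $g$ is query-blind, one run returns the whole function $g(\cdot,\mu')$.*

Thus an $(\varepsilon,\eta)$-explicit pooled learner yields a distribution-free SQ predictor of error at most $\varepsilon$. Its query count and inverse tolerance are $\mathrm{poly}(k,d,1/\eta)$. For query-blind learners, $(\varepsilon,0)$-explicitness already gives error at most $\varepsilon+2\eta$.

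We apply the method to two families, with $d\ge4$ even.

- **Parities:** $f(x)=\pm(-1)^{a\cdot x}$. Let $q_f$ be uniform, and put $Q=2^d$.
- **Parabolas:** identify $\mathcal X$ with $\mathbb F_Q^2$, where $Q=2^{d/2}$. For a polynomial $P$ of degree at most two, let $f(t,s)=+1$ exactly when $s=P(t)$. Let $q_f$ be the equal mixture of the uniform distributions on the positive and negative points. This family has VC dimension three.

**Theorem 3.2.** *In either family, some $f$ satisfies*
$$\mathrm{err}_\eta(g;f,q_f)\ge1-\frac{8}{Q\tau^2}.$$
*If $g$ is query-blind, then some $f$ and some $\eta$-thinning $p$ of $q_f$ satisfy $\mathrm{err}_0(g;f,p)\ge1-2\eta-8/(Q\tau^2)$.*

Substituting (2) gives three consequences.

- A $(\frac12,\eta)$-explicit pooled learner needs $k+1\ge\eta^2\sqrt Q/400$.
- A query-blind pooled learner needs $k+1=\Omega(\sqrt Q)$ even to be $(\frac14,0)$-explicit. Here nothing is deleted, and the prompt and query have the same distribution.
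- Without continuity, these lower bounds remain superpolynomial in $d$ for fixed $\eta$ and $T=o(d/\log d)$.

Some restriction on $T$ is necessary in the last statement. In $O(d^2)$ discontinuous rounds, binary search finds an affine basis of the support, and this learns parities.

**Proof Sketch.** Both theorems follow from one lemma.

**Lemma 3.3 (Pinning).** *For each $x$ and each $\nu\in\Delta$ of full support, there are a value $g_0(x)\in[-1,1]$ and a map $\Psi$ from $\mathcal Z$ to the unit ball of $\mathbb R^{(k+2)^2}$ with the following property. Every $\mu$ with $\|\mu(\Psi)-\nu(\Psi)\|\le\tau$ has an $\eta$-thinning $\mu'$ with $g(x,\mu')=g_0(x)$. For query-blind $g$, neither $\Psi$ nor $\mu'$ depends on $x$.*

Its proof uses two tools.

1. *Self-consistent trimming.* We downweight examples whose features are unusually large. This changes the learner's trajectory, and hence its features. Brouwer's theorem supplies a trimming that suits the features it induces.
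2. *Exact moment matching.* After trimming, no example dominates any feature direction. A small reweighting then turns approximately equal feature means into exactly equal ones.

Appendix B contains the proofs.

## 4 ICL MODEL CAN BE EXPLICIT FOR EVERY LEARNABLE FAMILY

For a few-shot algorithm $A:\mathcal Z^m\times\mathcal X\to\{\pm1\}$, define its bagged version (Breiman, 1996) by
$$\bar A(x,\mu)=\mathbb E_{S\sim\mu^m}A(S,x).$$
Let $|A|$ be the size of a Boolean circuit for $A$.

**Theorem 4.1.** *For every $A$ and $\delta\in(0,1)$, there is a three-layer transformer $g$ of width $O\big(md\,\delta^{-2}(d+\log(m/\delta))\big)$ such that*
$$|g(x,\mu)-\bar A(x,\mu)|\le\delta\qquad\text{for all }x\in\mathcal X,\ \mu\in\Delta .$$
*Apart from its embedding table, it has $\mathrm{poly}(d,m,1/\delta,|A|)$ parameters. A random table, drawn without reference to $A$, works with probability at least $2/3$.*

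Once the table is fixed, the model is deterministic. The guarantee includes prompts chosen with knowledge of all its weights.

**Theorem 4.2.** *Let $\mathcal F$ have VC dimension $v\ge1$, and let $0<\varepsilon\le\frac14$.*

*(a) Some three-layer transformer of width $O\big((vd/\varepsilon)(d+\log(v/\varepsilon))\big)$ is $\big(\varepsilon,\frac{\varepsilon}{264v}\big)$-explicit for $\mathcal F$. The same transformer has expected error at most $2\varepsilon$ on i.i.d. prompts of every length $n\ge n_0$, where $n_0=O(v^2/\varepsilon^3)$.*

*(b) Suppose $A$ uses $m$ examples and has error probability at most $\varepsilon/16$ for all $f\in\mathcal F$ and all $q$. Then some three-layer transformer is $(\varepsilon,\frac1{8m})$-explicit and has $\mathrm{poly}(d,m,|A|)$ parameters outside its table.*

*(c) If $v\ge2$, no learner of any kind is $\big(\varepsilon,\frac{4\varepsilon}{v-1}\big)$-explicit for $\mathcal F$.*

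The lower bounds of Section 3 allow arbitrary tables and arbitrary per-example computation. Comparing width with pooled size therefore treats both sides alike. For parabolas we can also count every parameter.

**Theorem 4.3.** *For $0<\varepsilon\le\frac12$, a three-layer transformer with an affine embedding and $\mathrm{poly}(d,1/\varepsilon)$ parameters in total is $(\varepsilon,\varepsilon/20)$-explicit for parabolas. Every pooled learner with this guarantee has $k+1=\Omega(\varepsilon^2 2^{d/4})$.*

**Proof Sketch.** Each token uses numbers stored in its embedding to draw its own subsamples.

1. Layer one computes each token's frequency and its place in the sorted prompt.
2. Layer two retrieves the examples at the stored quantile levels, and the feed-forward network runs $A$ on them.
3. Layer three averages the results, with comparable weights for all *distinct* tokens of non-negligible frequency.

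A prompt with $K$ such tokens has about $K$ degrees of freedom. It also activates $KR$ subsamples, where $R$ is the number per token. For moderately large $R$, no choice of frequencies can bias enough of them. A pooled learner has no analogue of this, since its number of statistics does not grow with $K$. Appendix C contains the proofs.

## 5 CONCLUSION, LIMITATIONS AND DISCUSSION

Explicitness separates ICL models from typical meta-learners. Pooling is confined to statistical queries however precisely it is computed. Attention among examples reaches the limit that applies to all learners.

The results concern expressiveness, and do not say that pre-training finds these weights. They compare deterministic, order-invariant architectures. A learner that draws fresh random subsamples, or reads only the first $m$ examples, escapes Section 3. The lower bounds concern the long-prompt limit, and the failure may appear only on very long prompts. The SQ simulation need not be computationally efficient.

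Our transformers show the query to every token, as pooled learners are also allowed to do. They use exponentially large attention logits. The table in Theorem 4.1 has one row per possible example, although a forward pass reads only $n$ rows. Whether it can always be replaced by a polynomial-size network remains open.

## REFERENCES

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

Anonymous. Advantages, risks and insights from comparing in-context learning models with typical meta-learners. Manuscript under double-blind review, 2025.

D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

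L. Breiman. Bagging predictors. *Machine Learning*, 1996.

V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

C. Finn and S. Levine. Meta-learning and universality. *ICLR*, 2018.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.

M. Garnelo et al. Conditional neural processes. *ICML*, 2018.

O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. *RANDOM*, 2002.

S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

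M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

R. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 1976.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

J. Snell, K. Swersky, and R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.

N. Takeshita and M. Imaizumi. Approximation of permutation invariant polynomials by transformers: Efficient construction in column-size. arXiv:2502.11467, 2025.

E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

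G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## A RELATED WORKS

**Gradient methods and statistical queries.** Finn & Levine (2018) prove universality of gradient-based meta-learning for fixed sample sizes. Abbe et al. (2021) show that gradient descent is limited to SQ when gradients are coarse, and simulates PAC learning when they are precise. Theorem 3.1 restores the SQ limit at infinite precision for explicit learners.

The closest lower bound we know is Theorem 28.10 of Zhang (2026). For a family closed under negation, it shows that weak learning from one fixed affine statistic requires dimension at least the sign-rank. Our bounds allow adaptive and query-dependent statistics, and hold next to a prescribed distribution.

**Pooling versus attention.** Wagstaff et al. (2019), Sanford et al. (2023) and Bhattacharyya (2026) give lower bounds for representing particular functions of sets or sequences. Zweig & Bruna (2022) obtain an exponential separation for analytic activations. Young (2026) proves a strict hierarchy of neural processes. Our lower bound instead excludes every solution to a learning problem, with no regularity assumption on the decoder.

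Furuya et al. (2025) prove qualitative universality of transformers on measures. Takeshita & Imaizumi (2025) approximate symmetric polynomials with width exponential in the degree. In Theorem 4.1, $\bar A$ is a polynomial of degree at most $m$ in $\mu$, and the width is nearly linear in $m$.

**Borrowed ideas.** Definition 2.1 is a deletion-only form of targeted poisoning. Hanneke et al. (2022) proved the optimal rate $\varepsilon=\Theta(v\eta)$ for unrestricted learners, using majority votes. What is new in Theorem 4.2 is that one transformer attains this rate at all sufficiently large lengths.

Our trimming weights are those of a robust scatter estimator (Maronna, 1976), used in the spirit of outlier removal (Blum et al., 1998). The multiplicative-weights reduction follows Feldman (2017), whose SQ-hard family of lines also suggested parabolas. Taking randomness from the input is an idea of Goldreich & Wigderson (2002).

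## B PROOF OF THE LIMITS OF TYPICAL META-LEARNERS

Fix $x$ and a distribution $\nu$ of full support. Put $r=k+1$ and $\alpha=\eta/5$.

Call a vector-valued function $\Phi$ on $\mathcal Z$ *$B$-flat* if
$$(a\cdot\Phi(z))^2\le B\,\nu\big((a\cdot\Phi)^2\big)\qquad\text{for all }a,z.$$
Let $\mathbf e$ be a vector of functions forming an $L^2(\nu)$-orthonormal basis for the span of the coordinates of such a $\Phi$. Applying flatness to the function $\mathbf e(z)\cdot\mathbf e(\cdot)$ at $z$ gives
$$\|\mathbf e(z)\|^2\le B.\tag{3}$$

### B.1 Self-Consistent Trimming

**Lemma B.1.** *Let $w\mapsto\Phi_w$ be continuous from $[0,1]^{\mathcal Z}$ to $(\mathbb R^r)^{\mathcal Z}$, and let $B>0$. There is a $w$ such that $\nu(1-w)\le r/B$ and $w\Phi_w$ is $B$-flat.*

*Proof.* For $\lambda>0$, define
$$\Sigma_w=\lambda I+\nu(w^2\Phi_w\Phi_w^\top),\qquad L_w(z)=\Phi_w(z)^\top\Sigma_w^{-1}\Phi_w(z).$$
The map $w\mapsto(1+L_w/B)^{-1/2}$ is continuous from the cube to itself. By Brouwer's theorem it has a fixed point, at which $w^2L_w=B(1-w^2)\le B$. Hence
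$$B\,\nu(1-w)\le\nu(w^2L_w)=\mathrm{tr}\big(\Sigma_w^{-1}(\Sigma_w-\lambda I)\big)\le r .$$
By Cauchy–Schwarz, for every $a$ and at every point of $\mathcal Z$,
$$(w\,a\cdot\Phi_w)^2\le w^2L_w\,a^\top\Sigma_wa\le B\Big(\lambda\|a\|^2+\nu\big((w\,a\cdot\Phi_w)^2\big)\Big).$$
Let $\lambda\to0$ along a sequence whose fixed points converge. The outer inequalities in both displays pass to the limit. ∎

### B.2 A Flat Run of the Learner

**Lemma B.2.** *Let $B=\alpha/(4\tau)$. There are $w:\mathcal Z\to[0,1+\alpha]$ with $\nu(w)\ge1-\alpha$, and $\Phi:\mathcal Z\to\mathbb R^r$ with first coordinate $1$, such that $w\Phi$ is $B$-flat and, for every $\mu'\in\Delta$,*
$$\mu'(\Phi)=\frac{\nu(w\Phi)}{\nu(w)}\ \Longrightarrow\ g(x,\mu')=g\Big(x,\frac{w\nu}{\nu(w)}\Big).\tag{4}$$

*Proof for pooled learners.* Here $B=r/\alpha$. For $w\in[0,1]^{\mathcal Z}$, let
$$\nu_w=\frac{w+(\frac12-\nu(w))_+}{\max(\nu(w),\frac12)}\,\nu .$$
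This is a distribution that depends continuously on $w$. Apply Lemma B.1 to $\Phi_w=(1,\Phi_{x,\nu_w})$. The resulting $w$ has $\nu(w)\ge1-\alpha>\frac12$, so $\nu_w=w\nu/\nu(w)$. Definition 2.2 gives (4).

*Proof for $T$-round learners.* Put $\beta=\alpha/(2T)\le\frac1{10}$ and $B_t=(4r/\beta)^t$, so that $B_T=B$. We construct $w_t$ and $\Phi_t$ with three properties:

- $0\le w_t\le(1+\beta)^t$ and $\nu(w_t)=1$;
- $\Phi_t$ lists the constant $1$ and the features used in the first $t$ rounds on $w_t\nu$;
- $w_t\Phi_t$ is $B_t$-flat.

Start with $w_0=\Phi_0=1$. Given stage $t$, form $\Phi_{t+1}$ by appending the features of round $t+1$ on $w_t\nu$. Apply Lemma B.1 to the constant map with value $w_t\Phi_{t+1}$, padded with zeros, and to $B'=2rB_t/\beta$. This gives $u\in[0,1]^{\mathcal Z}$ such that $\nu(1-u)\le\beta/(2B_t)$ and $uw_t\Phi_{t+1}$ is $B'$-flat.

We now restore the earlier statistics. Let $\mathbf e$ be an orthonormal basis for $w_t\Phi_t$. By (3), $H=\nu(u\,\mathbf e\mathbf e^\top)\succeq(1-\beta/2)I$. Put $c=H^{-1}\nu((1-u)\mathbf e)$. Then $\|c\|\le\beta/\sqrt{B_t}$, so $|c\cdot\mathbf e|\le\beta$ everywhere. Define
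$$w_{t+1}=w_t\,u\,(1+c\cdot\mathbf e).$$
By the choice of $c$, we have $\nu(u(1+c\cdot\mathbf e)\mathbf e)=\nu(\mathbf e)$. Hence $\nu(w_{t+1}\Phi_t)=\nu(w_t\Phi_t)$. The total mass and the first $t$ statistics are unchanged, and so are the features of round $t+1$.

The factor $1+c\cdot\mathbf e$ multiplies the flatness constant by at most $(\frac{1+\beta}{1-\beta})^2\le2$, and $2B'=B_{t+1}$. This completes the induction.

Take $w=w_T$ and $\Phi=\Phi_T$. Then $w\le e^{\alpha/2}\le1+\alpha$, and (4) follows by induction on the rounds. ∎

### B.3 Proof of Lemma 3.3

Take $w,\Phi,B$ from Lemma B.2, and let $\mathbf e$ be an orthonormal basis for $w\Phi$. Set
$$g_0(x)=g\Big(x,\frac{w\nu}{\nu(w)}\Big),\qquad \Psi=\frac12\Big(\frac{\mathbf e}{\sqrt B},\ \frac{\mathbf e\mathbf e^\top}{B}\Big).$$
The map $\Psi$ has at most $r+r^2\le(k+2)^2$ coordinates, and $\|\Psi\|\le1$ by (3).

Suppose $\|\mu(\Psi)-\nu(\Psi)\|\le\tau$, and put $H=\mu(\mathbf e\mathbf e^\top)$. Then
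$$\|H-I\|\le2\tau B\le\tfrac12,\qquad \|\mu(\mathbf e)-\nu(\mathbf e)\|\le2\tau\sqrt B .$$
Thus $c=H^{-1}(\nu(\mathbf e)-\mu(\mathbf e))$ satisfies $|c\cdot\mathbf e|\le4\tau B=\alpha$ everywhere. Also $\mu((1+c\cdot\mathbf e)\mathbf e)=\nu(\mathbf e)$. Define
$$\mu'=\frac{w\,(1+c\cdot\mathbf e)}{\nu(w)}\,\mu\ \ge0.$$
Each coordinate of $w\Phi$ is a linear combination of those of $\mathbf e$, so $\mu'(\Phi)=\nu(w\Phi)/\nu(w)$. The first coordinate shows that $\mu'$ has mass one. Then (4) gives $g(x,\mu')=g_0(x)$. Since $\alpha\le\frac15$,
$$\mu'\le\frac{(1+\alpha)^2}{1-\alpha}\mu\le(1+4\alpha)\mu\le(1+\eta)\mu .$$
For a query-blind learner, the choices of $w$, $\Phi$, $\Psi$ and $\mu'$ do not involve $x$. ∎

### B.4 Proof of Theorem 3.1

Start with $\nu$ uniform, and repeat the following step. Take $\Psi$ and $g_0$ from Lemma 3.3. Query every coordinate of $\Psi$, obtaining a vector $a$ with $\|a-\mu(\Psi)\|\le\tau/4$.

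If $\|a-\nu(\Psi)\|\le3\tau/4$, return $g_0$. Lemma 3.3 shows that this answer is valid.

Otherwise, let $\psi$ be the inner product of $\Psi$ with the unit vector along $a-\nu(\Psi)$. Then $|\psi|\le1$ and $\mu(\psi)-\nu(\psi)\ge\tau/2$. Replace $\nu$ by $\nu^+\propto e^{\tau\psi/2}\nu$, which still has full support. By Hoeffding's lemma,
$$\mathrm{KL}(\mu\|\nu^+)-\mathrm{KL}(\mu\|\nu)\le-\frac\tau2\big(\mu(\psi)-\nu(\psi)\big)+\frac{\tau^2}8\le-\frac{\tau^2}8 .$$
The divergence starts at no more than $\ln|\mathcal Z|$ and stays nonnegative. So there are $O(d/\tau^2)$ steps, each with at most $(k+2)^2$ queries. ∎

### B.5 Proof of Theorem 3.2

Let $\nu$ be uniform on $\mathcal Z$. Draw $f$ uniformly from the family, draw $x\sim q_f$, and put $y=f(x)$. Then $(x,y)\sim\nu$. Take $\Psi$ and $g_0(x)$ from Lemma 3.3. In both families,
$$q_f^f(\Psi)=\frac1Q\sum_tV_t(\xi_t),$$
with $Q$ indices $t$. For parities, $t\in\mathcal X$, $\xi_t=f(t)$ and $V_t(\xi)=\Psi(t,\xi)$. For parabolas, $t\in\mathbb F_Q$, $\xi_t=P(t)$ and
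$$V_t(\xi)=\tfrac12\Psi((t,\xi),+1)+\tfrac1{2(Q-1)}\sum_{s\ne\xi}\Psi((t,s),-1).$$
In each case $\|V_t\|\le1$, and averaging $V_t(\xi)$ over uniform $t$ and $\xi$ gives $\nu(\Psi)$. The variables $\xi_t$ are uniform and three-wise independent.

Condition on $(x,y)$, and let $t_0$ be the index of $x$: the point itself for parities, and its first coordinate for parabolas. The likelihood of $(x,y)$ depends on $f$ only through $\xi_{t_0}$. So the $\xi_t$ remain pairwise independent, and those with $t\ne t_0$ remain uniform. All cross terms vanish, and
$$\mathbb E\big[\|q_f^f(\Psi)-\nu(\Psi)\|^2\mid x,y\big]\le\frac{4+(Q-1)}{Q^2}\le\frac4Q .$$
By Markov's inequality, Lemma 3.3 applies to $\mu=q_f^f$ except with probability $4/(Q\tau^2)$. The thinning it supplies has the form $p^f$, and $g(x,p^f)=g_0(x)$.

Since $y$ is a uniform sign independent of $x$, we have $\mathbb E|g_0(x)-y|=1$. The exceptional event contributes at most $8/(Q\tau^2)$ to this expectation. This proves the first claim on average over $f$, and hence for some $f$.

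For query-blind $g$, the exceptional event and $p$ depend only on $f$. Set $p=q_f$ on that event. Drawing the query from $p$ instead of $q_f$ changes the error by at most $2\eta$, which proves the second claim. ∎

## C PROOF OF THE EXPLICITNESS OF ICL

Put $b=d+1$ and $N=2^b$. Identify $\mathcal Z$ with $\{0,\dots,N-1\}$, using the label as the leading bit. Write $z_1,\dots,z_b$ for the bits of $z$.

For $\mu\in\Delta$, let $F_\mu(z)=\mu\{z'\le z\}$, with $F_\mu(-1)=0$. For $u\in[0,1)$, let $F_\mu^{-1}(u)=\min\{z:F_\mu(z)>u\}$, applied coordinatewise to vectors. If $u$ is uniform, then $F_\mu^{-1}(u)\sim\mu$. Call $u$ *$\gamma$-clear* for $\mu$ if $|u-F_\mu(z)|\ge\gamma$ for all $z\ge-1$.

### C.1 The Three Layers

**Lemma C.1.** *Let $\gamma\le\frac14$ be a power of $\frac12$, and put $\omega=\gamma/N$. Fix seed vectors $u_{z,j}\in[0,1)^m$ for $z\in\mathcal Z$ and $0\le j<R$. Let $\mathrm{Emb}(z)$ consist of the constant $1$, the bits of $z$, and its $R$ seed vectors.*

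*There is a three-layer transformer of width $O(mRb+b^2)$, with $\mathrm{poly}(b,m,R,|A|,\log\frac1\gamma)$ further parameters, whose output coordinate at every token equals*
$$\sum_z\pi(z)\,\frac1R\sum_jY_{z,j}.\tag{5}$$
*Writing $K=|\{z:\mu(z)\ge\omega\}|\ge1$, the following hold.*

*(i) $\pi$ is a distribution on the support of $\mu$, and $\pi(z)\le8/K$.*

*(ii) $Y_{z,j}\in[-1,1]$. If every coordinate of $u_{z,j}$ is $\gamma$-clear for $\mu$, then $Y_{z,j}=A(F_\mu^{-1}(u_{z,j}),x)$.*

*Proof.* Every computation writes into unused coordinates. For $z$ outside the support, define $Y_{z,j}$ in any way consistent with (ii).

**Layer one.** We compute, at each token $z$, approximations to $\mu(z)$ and to
$$G(z)=\sum_{z'}\mu(z')(z-z')_+ .$$
Let $C_i$ be the set of points sharing their first $i$ bits with $z$. Put
$$M_i=\mu(C_i),\qquad J_i=\sum_{z'\in C_i}\mu(z')(z-z').$$
Then $M_0=1$, $M_b=\mu(z)$ and $J_b=0$. Each set $C_i\setminus C_{i+1}$ lies wholly below or wholly above $z$, so $G(z)=\sum_{i<b}(J_i-J_{i+1})_+$.

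For $0\le i<b$, head $i$ uses the logit $-\Lambda$ times the Hamming distance between the first $i$ bits of $z$ and $z'$. This is bilinear in the embeddings. Its value is the bit vector of $z'$.

Let $a_i$ be the attention distribution of this head over $\mathcal Z$. Before normalization, it equals $\mu$ on $C_i$ and has mass at most $e^{-\Lambda}$ elsewhere. Therefore
$$\|M_ia_i-\mu\mathbf 1_{C_i}\|_1\le2e^{-\Lambda}.\tag{6}$$
From the head's output, a ReLU network computes exactly
$$c_i=1-|z_{i+1}-\mathbb E_{a_i}z'_{i+1}|=a_i\{z'_{i+1}=z_{i+1}\},\qquad l_i=(z-\mathbb E_{a_i}z')/N .$$
By (6), $|M_ic_i-M_{i+1}|$ and $|M_il_i-J_i/N|$ are at most $2e^{-\Lambda}$. By induction, $c_0\cdots c_{i-1}$ approximates $M_i$, and $c_0\cdots c_{i-1}l_i$ approximates $J_i/N$, each within $2be^{-\Lambda}$.

A ReLU network of size $O(\log\frac1\zeta)$ multiplies two numbers in $[-1,1]$ within $\zeta$ (Yarotsky, 2017, Proposition 3). We clip each product back to $[-1,1]$, so errors add. Taking $\Lambda$ and $\log\frac1\zeta$ to be large multiples of $b+\log\frac1\gamma$ gives $\hat\mu(z)\in[0,1]$ and $\hat G(z)$ with
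$$|\hat\mu(z)-\mu(z)|\le\omega/4,\qquad|\hat G(z)-G(z)|\le\omega/4 .$$

Next, apply to $\hat\mu(z)$ a piecewise-linear function within $\frac12$ of $t\mapsto-\ln\max(t,\omega)$ on $[0,1]$. Interpolation at powers of two achieves this with $O(\log\frac1\omega)$ pieces. The result $\kappa(z)$ satisfies
$$|\kappa(z)+\ln\max(\mu(z),\omega)|\le\tfrac12+\ln\tfrac43<1.\tag{7}$$

**Layer two.** Use one head for each of the $mR$ seed coordinates. A token holding seed $u$ attends to $z'$ with logit $4\gamma^{-2}(uz'-\hat G(z'))$, and reads the bits of $z'$.

Suppose $u$ is $\gamma$-clear, and let $z^*=F_\mu^{-1}(u)$. Then $F_\mu(z^*-1)\le u-\gamma$ and $F_\mu(z^*)\ge u+\gamma$, so $\mu(z^*)\ge2\gamma$.

The increment of $uz'-G(z')$ from $z'$ to $z'+1$ is $u-F_\mu(z')$. Hence $z^*$ maximizes this function with a gap of at least $\gamma$. With $\hat G$ in place of $G$, the gap is at least $\gamma/2$. The attention outside $z^*$ is therefore at most $e^{-2/\gamma}/(2\gamma)\le\frac14$. Applying $t\mapsto\min(1,(2t-\frac12)_+)$ to each value recovers the bits of $z^*$ exactly.

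The feed-forward network evaluates $R$ copies of the circuit for $A$, using $\min$, $\max$ and $1-t$ as gates. Gate values stay in $[0,1]$ even when a seed is not clear. Rescaling the outputs to $[-1,1]$ gives the $Y_{z,j}$, and proves (ii).

**Layer three.** One head attends to $z'$ with logit $\kappa(z')$ and reads $\frac1R\sum_jY_{z',j}$. This gives (5) with $\pi(z)\propto\mu(z)e^{\kappa(z)}$. By (7), each unnormalized weight is at most $e$, and $K$ of them are at least $1/e$. So $\pi(z)\le e^2/K\le8/K$. ∎

### C.2 Proof of Theorem 4.1

Let $\gamma$ be the largest power of $\frac12$ not exceeding $\delta/(28mN)$, and put
$$R=\big\lceil128\,\delta^{-2}\ln(4N^3/\omega)\big\rceil=O\big(\delta^{-2}(d+\log(m/\delta))\big).$$
Draw independent uniform vectors $\tilde u_{z,j}\in[0,1)^m$. Round their coordinates down to multiples of $\gamma$ to obtain $u_{z,j}$. Apply Lemma C.1, which gives the stated width and parameter count.

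**Discretizing the prompt.** Given $\mu$, round each mass down to a multiple of $\omega$. Add the lost mass, which is less than $\gamma$, to one point with $\mu(z)\ge\omega$. The resulting distribution $\tilde\mu$ has support size $K$ and is within $\gamma$ of $\mu$ in total variation. For each $K$, there are at most $(N/\omega)^K$ such distributions.

If every coordinate of $\tilde u_{z,j}$ is $3\gamma$-clear for $\tilde\mu$, put
$$Y^+_{z,j}=Y^-_{z,j}=A\big(F_{\tilde\mu}^{-1}(\tilde u_{z,j}),x\big).$$
Otherwise put $Y^\pm_{z,j}=\pm1$. In the first case, the coordinates of $u_{z,j}$ are $\gamma$-clear for $\mu$ and select the same examples. So $Y^-_{z,j}\le Y_{z,j}\le Y^+_{z,j}$ always holds.

For fixed $\tilde\mu$, $x$ and sign, the variables $Y^\pm_{z,j}$ are i.i.d. A coordinate fails to be $3\gamma$-clear with probability at most $6\gamma N$. Hence their mean is within $12\gamma Nm$ of $\bar A(x,\tilde\mu)$.

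**A union bound for each $K$.** Put $K'=\max(1,\lfloor K/8\rfloor)\ge K/16$. Fix $\tilde\mu$ of support size $K$, a query, a sign, and a set $I\subseteq\mathcal Z$ of size $K'$. Consider the average of $Y^\pm_{z,j}$ over $z\in I$ and all $j$. By Hoeffding's inequality, it deviates from its mean by more than $\delta/2$ in the direction of the sign with probability at most
$$e^{-K'R\delta^2/8}\le e^{-KR\delta^2/128}\le(4N^3/\omega)^{-K}.$$
There are at most $(N/\omega)^K\cdot N\cdot N^{K}\le(N^3/\omega)^K$ choices. So with probability at least $1-\sum_{K\ge1}4^{-K}=\frac23$, none of these deviations occurs for any $K$. Fix such a table.

**Conclusion.** For every $\mu$, part (i) of Lemma C.1 gives $\pi(z)\le1/K'$. The vertices of the polytope of such distributions are uniform on sets of size $K'$. So (5) is a convex combination of averages over such sets. It therefore lies within $\delta/2+12\gamma Nm$ of $\bar A(x,\tilde\mu)$.

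Coupling the $m$ examples gives, for all $\mu,\mu'$,
$$|\bar A(x,\mu)-\bar A(x,\mu')|\le2m\,\mathrm{TV}(\mu,\mu').\tag{8}$$
The total error is at most $\delta/2+12\gamma Nm+2\gamma m\le\delta$. ∎

### C.3 Proof of Theorem 4.2

**(b)** Apply Theorem 4.1 with $\delta=\frac14$. Let the last feed-forward network multiply the output by $4$ and clip it to $[-1,1]$. Define
$$\epsilon_\mu(x)=\Pr_{S\sim\mu^m}[A(S,x)\ne f(x)].$$
If $\epsilon_\mu(x)\le\frac18$, then $f(x)\bar A(x,\mu)\ge\frac34$. By (8), $f(x)\bar A(x,\mu')\ge\frac12$ whenever $\mathrm{TV}(\mu,\mu')\le\frac1{8m}$. On every such $\mu'$, the transformer outputs exactly $f(x)$.

Take $\mu=q^f$. The loss never exceeds $2$, so Markov's inequality gives
$$\mathrm{err}_{1/(8m)}(g;f,q)\le16\,\mathbb E_{x\sim q}\epsilon_\mu(x)\le\varepsilon .$$

**(a)** The deterministic one-inclusion predictor of Haussler et al. (1994), given $m$ examples, errs with probability at most $2v/(m+1)$ for every $f\in\mathcal F$ and every $q$. Apply (b) to it with $m=\lceil32v/\varepsilon\rceil\le33v/\varepsilon$. The width does not depend on its circuit size.

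Now let $\mathcal D$ contain $n\ge8m^2/\varepsilon$ i.i.d. examples. A list of $m$ indices drawn with replacement has a repetition with probability at most $m^2/(2n)\le\varepsilon/16$. Hence $\mathbb E_{\mathcal D,x}\,\epsilon_{\mu_{\mathcal D}}(x)\le\varepsilon/8$. The argument for (b), with $\mu=\mu_{\mathcal D}$, bounds the expected error by $2\varepsilon$.

**(c)** Take a shattered set of $v$ points. Let $q$ give mass $1-2\varepsilon$ to one of them, and mass $a=2\varepsilon/(v-1)\le\frac12$ to each of the others. Choose $f\in\mathcal F$ with uniformly random labels on this set.

For each of the latter points $x$, conditioning $q$ on avoiding $x$ gives a distribution $p\le q/(1-a)\le(1+2a)q$. The prompt distribution $p^f$ is independent of $f(x)$, so the expected loss at $x$ is $1$. The average of $\mathrm{err}_{2a}(g;f,q)$ is therefore at least $2\varepsilon>\varepsilon$. ∎

### C.4 Proof of Theorem 4.3

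The lower bound is Theorem 3.2 with $\eta=\varepsilon/20$ and $Q=2^{d/2}$.

For the construction, put $m=\lceil20/\varepsilon\rceil$ and $R=64$. Let $A(S,x)=+1$ if $(x,+1)\in S$, or if $x$ lies on the parabola through some three positive examples of $S$ with distinct first coordinates. Otherwise let $A(S,x)=-1$. Then $|A|=\mathrm{poly}(m,d)$. Use the seeds
$$(u_{z,j})_i=\frac1m\Big(i+\frac{zR+j}{NR}\Big),\qquad 0\le i<m .$$
They are affine in the bits of $z$. Apply Lemma C.1 with $\gamma$ the largest power of $\frac12$ not exceeding $1/(4mNR)$. Multiply the output by $4$ and clip it to $[-1,1]$.

**Most seed vectors are clear.** Points of mass below $\omega$ have total mass below $\gamma$. So each value of $F_\mu$ lies in $[s,s+\gamma]$, where $s$ is one of the $K+1$ partial sums of the remaining masses. Numbers that are not $\gamma$-clear thus lie in $K+1$ intervals of length $3\gamma$.

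All seed coordinates are distinct multiples of $1/(mNR)>3\gamma$. Hence at most $K+1\le2K$ pairs $(z,j)$ have a coordinate that is not clear. Their total weight in (5) is at most $2K\cdot8/(KR)=\frac14$. If every clear pair votes $f(x)$, the transformer outputs $f(x)$.

**Clear seed vectors vote correctly.** Fix $f$ and $q$, and let $\mu=p^f$ for any $\eta$-thinning $p$ of $q$. Put $\beta=1/m+\eta\le\varepsilon/10$. An interval of $\mathcal Z$ with $q^f$-mass at least $\beta$ has $\mu$-mass at least $1/m$. Each seed vector is a grid of spacing $1/m$ in $[0,1)$, so every sample $F_\mu^{-1}(u_{z,j})$ meets that interval. The samples have correct labels, so $A$ never errs on a negative query.

The positive examples form an interval of $\mathcal Z$. Cut it from left to right into minimal intervals of $q^f$-mass at least $\beta$, leaving a remainder of mass below $\beta$.

If there are at least three such intervals, every sample contains three distinct points of the parabola. Then $A$ is correct on every query.

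Otherwise there are at most two. In each, the points before the last have total mass below $\beta$. The last point either has mass below $\beta$ or belongs to every sample. Including the remainder, $A$ can err only on a set of $q$-mass at most $5\beta$, and this set does not depend on $p$.

In both cases, $\mathrm{err}_\eta(g;f,q)\le10\beta\le\varepsilon$. ∎
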